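# Minimum Weight Decoding Misses the Optimal Threshold: Quantum LDPC Codes with Analog Information and Surface Codes with Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum weight (MW) decoder looks for the most likely error, and a maximum likelihood (ML) decoder for the most likely class of equivalent errors. We prove that the MW threshold is strictly below the ML threshold in three settings. The first is any family of quantum LDPC stabilizer codes without weight-one stabilizers, built on square GKP qubits and decoded with analog information. The second is matching on locally regular decoding graphs, such as circuit-level graphs of the surface code, when the fault weights have independent, known fluctuations of arbitrarily small positive size. In these two settings we assume that the MW threshold lies in the interior of the noise range. The third is the planar or toric code with one uniform rate for data and measurement errors, where MW ties between logical classes are broken uniformly at random. In each setting there is a $\delta>0$, independent of the code size, such that ML decoding at noise $\rho+\delta$ fails at most twice as often as MW decoding at noise $\rho$. In the third setting, the ML logical error rate is also at most a constant times a power, larger than one, of the MW rate. We do not estimate $\delta$.

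## 1 Introduction

Distinct errors on a quantum code can have the same syndrome and the same logical effect. Because of this degeneracy, the optimal decoder sums probabilities over classes of errors [2, 3]. Most practical decoders, and most analytical bounds, are based on the single error of minimum weight.

Forlivesi, Valentini and Chiani [1] bound the logical error rate of MW decoding through weight enumerators, and compute its leading coefficient for short codes. They caution that such bounds may be loose for ML decoding when the code is highly degenerate. This raises the question of how much is lost by ignoring degeneracy. The loss could be only a prefactor, or it could be a part of the threshold.

Simulations point to the second answer. For the surface code with noisy measurements, matching has threshold about $2.93\%$ [4], and the optimal threshold is about $3.3\%$ [5]. These are the zero-temperature and Nishimori critical points of the random-plaquette gauge model [2]. As noted in [4], the reasoning behind the conjecture of Nishimori and Kitatani on vertical phase boundaries [6] would make them equal. It is immediate that the MW threshold cannot exceed the ML threshold. A strict inequality is harder, because neither threshold is known exactly.

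The closest rigorous results we know are the following. Zhao and Yan [7] determine the first error weight at which the two decoders disagree, for fixed codes and vanishing noise. Pei [8] gives a computer-assisted proof that order can be lost below the Nishimori temperature on a particular periodic planar graph. Mean-field spin glasses are treated in [8, 9]. We know of no earlier proof of a threshold gap in the settings below.

Our method is to find local information that an MW decoder never uses, and to show that deleting it harms an ML decoder at least as much as a fixed increase of the noise. The main contributions are:

- a local criterion which implies a threshold gap, with no assumption on geometry, rate or number of logical qubits (Theorem 1);
- its verification for all quantum LDPC codes without weight-one stabilizers when the decoder has analog GKP information (Theorem 2);
- its verification for locally regular matching graphs with independently fluctuating weights (Theorem 3);
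- an unconditional gap for the planar and toric codes under uniform data and measurement noise, with ties between classes broken uniformly (Theorem 4), and a power-law gap between their logical error rates (Corollary 1).

Several ideas are borrowed. Trading one perturbation for another through a differential inequality is the method of Aizenman and Grimmett [10]. Replacing channels one at a time is as in Polyanskiy and Wu [11]. Bounding a fixed decoder through an auxiliary channel appears in work on mismatched decoding [12]. The propagation rule of Section 5.2 is known as zero forcing [13].

Section 2 fixes the model and Section 3 proves the criterion. Section 4 treats LDPC codes, and Section 5 treats noisy measurements. One explicit lattice construction is given in the Appendix.

## 2 Preliminaries and Background

### 2.1 Faults, Weights and Decoders

A decoding problem has a finite set $E$ of binary faults. We identify subsets of $E$ with vectors of $\mathbb F_2^E$. Certain subsets are *checks*, and $\mathcal N$ is the space of sets that meet every check evenly. A subspace $\mathcal S\subseteq\mathcal N$ consists of the *harmless* sets, and its cosets in $\mathcal N$ are the *logical classes*. For a stabilizer code, $E$ consists of the $X$ and $Z$ faults of each qubit, $\mathcal S$ is the stabilizer, and $\mathcal N$ is its normalizer.

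Each fault $g$ receives an independent weight $w_g$ with law $\mu_{g,\rho}$, and then occurs independently with probability $1/(1+e^{w_g})$. The decoder knows the weights and the syndrome. Fixed error rates correspond to point masses.

The noise parameter $\rho$ ranges over a compact interval $I$. We assume that the laws come from a finite list of families that are weakly continuous in $\rho$, supported in a fixed interval $[0,\Lambda]$, and not concentrated at $0$.

We use an equivalent description. Let $e$ be the error, draw $c$ uniformly from $\mathcal N$, and reveal
$$y=c+e,\qquad L_g=(-1)^{y_g}w_g .$$
The task is to find the class of $c$. The posterior probability of $c$ is proportional to $z^c=\prod_{g\in c}z_g$, where $z_g=e^{-L_g}$.

**Definition 1.** The ML decoder outputs a class of largest posterior probability. The MW decoder computes the minimum of $\sum_{g\in c}L_g$ over each class, and outputs a class with the smallest minimum, chosen uniformly in case of a tie.

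This sum is the weight of the correction $y+c$, up to an additive constant. Ties have probability zero when the weights have a density. We write $\rho_{\rm L}^{\rm ML}(\rho)$ and $\rho_{\rm L}^{\rm MW}(\rho)$ for the probabilities of a wrong class. For a sequence of problems, the threshold $\rho_c$ of a decoder is the supremum of the $\rho$ at which its logical error rate tends to zero.

The notation $A\lesssim A'$ means $A\le CA'$. The constant $C$ may depend on $I$, on the list of laws and on the locality constants. It never depends on the size of the problem or on the priors defined next.

### 2.2 Local Operations and Their Cost

Fix a linear functional $\lambda$ on $\mathcal N/\mathcal S$, and let $\chi=(-1)^{\lambda(c)}$. For an observation $Y$, put
$$\Phi(Y)=\mathbb E\big[\mathbb E(\chi\mid Y)^2\big].$$

Let $B\subseteq E$ be a *block* of bounded size. Conditioning on any function of the $L_g$ outside $B$ gives a law for $(\chi,c_B)$, which we call the *prior*.

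**Definition 2.** A prior is *admissible* if $c_B$ satisfies every check contained in $B$, and the prior is invariant under adding to $c_B$ any harmless set contained in $B$.

All priors obtained by conditioning are admissible. Given a prior,
$$m(L_B):=\mathbb E(\chi\mid L_B)=\frac{\tilde f(z)}{f(z)},\qquad f(z)=\mathbb E\,z^{c_B},\quad \tilde f(z)=\mathbb E\,\chi z^{c_B}. \tag{1}$$

An *operation* on $B$ is a measurable map $\psi$ applied to $L_B$. Its *cost* is the resulting decrease of $\Phi$, namely
$$\ell(\psi)=\min_\phi\ \mathbb E\big[(m(L_B)-\phi(\psi(L_B)))^2\big]. \tag{2}$$
The *erasure* $\varepsilon_g$ is the operation that deletes $L_g$.

Consider the product measure under which $L_g=\pm w_g$ with fair signs. For every prior, the law of $L_B$ has density between $e^{-\Lambda|B|}$ and $2^{|B|}$ with respect to it.

**Lemma 1.** Let $\psi_1,\dots,\psi_k$ act on disjoint parts of a bounded block. The cost of applying all of them is $\lesssim\sum_i\ell(\psi_i)$.

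*Proof.* Evaluating (2) under the product measure changes it by a bounded factor. It then equals $\|(1-\Pi_i)m\|^2$ for $\psi_i$, where $\Pi_i$ is a conditional expectation. The $\Pi_i$ are commuting orthogonal projections, so $1-\prod_i\Pi_i\le\sum_i(1-\Pi_i)$. ∎

## 3 A Criterion for a Threshold Gap

**Definition 3.** A decoder has *blind spots* if there is a constant $K$ such that, for each fault $g$ and each $\rho\in I$, there are a block $B_g\ni g$ and a map $\psi_g$ of the values of $L_{B_g}$ with the following properties.

1. Each block has at most $K$ faults, and each fault lies in at most $K$ blocks.
2. Replacing $L_{B_g}$ by $\psi_g(L_{B_g})$ never changes the law of the output class, whatever the other coordinates are.
3. For every admissible prior on $B_g$, we have $\ell(\varepsilon_g)\lesssim\ell(\psi_g)$.

**Theorem 1.** If the MW decoder has blind spots, there is $\delta>0$, independent of the size of the problem, such that
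$$\rho_{\rm L}^{\rm ML}(\rho')\le 2\,\rho_{\rm L}^{\rm MW}(\rho)\qquad\text{for all }\rho,\rho'\in I\text{ with }|\rho'-\rho|\le\delta. \tag{3}$$
In particular, if $\rho_c^{\rm MW}$ lies in the interior of $I$, then $\rho_c^{\rm MW}<\rho_c^{\rm ML}$.

We first trade the operations $\psi_g$ for erasures, and then trade the erasures for extra noise.

### 3.1 From Blind Spots to Erasures

Give $\psi_g$ the block $B_g$ and $\varepsilon_g$ the block $\{g\}$. Two operations *overlap* if their blocks meet. Each operation overlaps boundedly many others.

In a set $\xi$ of operations, call a member *active* if it overlaps no other member. Let $\Phi(\xi)$ be the value of $\Phi$ after all active members are applied. Define
$$\ell_o(\xi)=\Phi(\xi)-\Phi(\xi\cup o)\ge 0$$
if $o\notin\xi$ overlaps no member of $\xi$, and $\ell_o(\xi)=0$ otherwise.

Let $A$ be a bounded set of operations that overlap neither one another nor any member of $\xi$. Conditioning on the observations outside their blocks, Lemma 1 gives
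$$\Phi(\xi)-\Phi(\xi\cup A)\lesssim\sum_{o\in A}\ell_o(\xi). \tag{4}$$

Now let $\xi$ be random and known to the observer. It contains each $\psi_g$ with probability $\alpha$ and each $\varepsilon_g$ with probability $\eta$, independently, where $\alpha,\eta\le\alpha_0\le 1/2$. For nonempty $A\subseteq\xi$,
$$\Pr(\xi)\le2\alpha_0\Pr(\xi\setminus A). \tag{5}$$
Put
$$\bar\Phi(\alpha,\eta)=\mathbb E\,\Phi(\xi),\qquad \mathcal L=\sum_g\mathbb E\,\ell_{\psi_g}(\xi),\qquad \mathcal E=\sum_g\mathbb E\,\ell_{\varepsilon_g}(\xi).$$

We claim that
$$(1-\eta)\,\partial_\eta\bar\Phi\ge-\mathcal E,\qquad (1-\alpha)\,\partial_\alpha\bar\Phi\le-\mathcal L+C\alpha_0(\mathcal L+\mathcal E). \tag{6}$$
The two left sides are the sums of $\mathbb E[\Phi(\xi\cup o)-\Phi(\xi)]$ over the erasures and over the $\psi_g$, respectively. If $o\notin\xi$ overlaps no member, the difference is $-\ell_o(\xi)$.

Otherwise, adding $o$ only deactivates the set $A$ of active members that it overlaps. The difference is then $\Phi(\xi\setminus A)-\Phi(\xi)$. This is nonnegative, and by (4) it is $\lesssim\sum_{a\in A}\ell_a(\xi\setminus A)$. Each pair $(\xi\setminus A,a)$ arises from boundedly many pairs $(\xi,o)$, so (5) proves (6).

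We also claim that
$$\mathcal E\le C\mathcal L+C\alpha_0(\mathcal L+\mathcal E). \tag{7}$$
Consider a nonzero term $\ell_{\varepsilon_g}(\xi)$. If no member of $\xi$ meets $B_g$, property 3 gives $\ell_{\varepsilon_g}(\xi)\lesssim\ell_{\psi_g}(\xi)$.

Otherwise, remove all members that meet $B_g$, and then remove those that have become active as a result. Call the remaining set $\xi'$. Its active members are exactly the active members of $\xi$ that do not meet $B_g$. Let $A$ consist of $\varepsilon_g$ and the active members of $\xi$ that meet $B_g$. By (4),
$$\ell_{\varepsilon_g}(\xi)\le\Phi(\xi')-\Phi(\xi'\cup A)\lesssim\sum_{a\in A}\ell_a(\xi').$$
We removed at least one operation, and all removed operations lie within boundedly many overlap steps of $g$. Summing with (5) proves (7).

Fix $\alpha_0$ small. Then (6) and (7) give
$$\partial_\alpha\bar\Phi\le-\mathcal L/2,\qquad \partial_\eta\bar\Phi\ge-C_1\mathcal L$$
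for a constant $C_1\ge1$. Put $\eta_0=\alpha_0/(2C_1)$. The function $\bar\Phi$ does not decrease along the segment from $(\alpha_0,0)$ to $(0,\eta_0)$, so
$$\bar\Phi(\alpha_0,0)\le\bar\Phi(0,\eta_0). \tag{8}$$
At $(0,\eta_0)$ there are no overlaps, and each $L_g$ is erased independently with probability $\eta_0$.

### 3.2 From Erasures to Extra Noise

Consider a single fault, with any prior, and let $\pi=\Pr(c_g=1)$. Put $\theta=\tanh(w_g/2)$. The two likelihoods of $L_g$ are proportional to $1\pm\theta$. A direct calculation shows that observing $L_g$ increases $\Phi$ by
$$\operatorname{Cov}(\chi,c_g)^2\,J_{g,\rho}(\pi),\qquad J_{g,\rho}(\pi)=\mathbb E\,\frac{4\theta^2}{1-\theta^2(1-2\pi)^2}.$$
Only finitely many functions $J_g$ occur, and each is positive and continuous on $I\times[0,1]$. Hence there is $\delta>0$ such that $J_{g,\rho'}\ge(1-\eta_0)J_{g,\rho}$ whenever $|\rho'-\rho|\le\delta$.

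Replace the erased channels at $\rho$, one fault at a time, by unerased channels at $\rho'$. No replacement decreases $\Phi$. By (8), the value of $\Phi$ for the full observation at $\rho'$ is at least $\bar\Phi(\alpha_0,0)$.

The constants do not depend on $\lambda$, so we may average over all $\lambda$. By Parseval's identity, the average of $\Phi$ is the expected sum $Q$ of the squared posterior probabilities of the classes. The optimal success probability lies between $Q$ and $\sqrt Q$.

By property 2, the MW decoder can be run on the observation at $(\alpha_0,0)$. Therefore
$$1-\rho_{\rm L}^{\rm ML}(\rho')\ge\big(1-\rho_{\rm L}^{\rm MW}(\rho)\big)^2,$$
which gives (3). For the statement on thresholds, take a $\rho$ close to $\rho_c^{\rm MW}$ at which the MW error rate tends to zero, and take $\rho'>\rho_c^{\rm MW}$ within distance $\delta$ of it. ∎

## 4 Quantum LDPC Codes with Analog Information

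**Theorem 2.** Suppose that each fault $g$ lies in a harmless set $B_g$, and that these sets satisfy property 1 with constant $K$. Suppose also that every $\mu_{g,\rho}$ dominates a fixed positive multiple of Lebesgue measure on an interval $[a,b]$, where $a\ge0$ and $b>Ka$. Then the MW decoder has blind spots, and (3) holds.

In particular, take any family of LDPC stabilizer codes of distance at least two with no weight-one stabilizers. Concatenate it with square GKP qubits under independent Gaussian displacements of standard deviation $\rho$. If $0<\rho_c^{\rm MW}<\infty$, then $\rho_c^{\rm MW}<\rho_c^{\rm ML}$.

We begin with an identity that is also needed in Section 5.1. With the notation of (1), define
$$P_g=f\,\partial_{z_g}\tilde f-\tilde f\,\partial_{z_g}f .$$
This polynomial does not involve $z_g$, and has degree at most two in each other variable. If $L$ and $L'$ differ only at $g$, then
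$$m(L)-m(L')=\frac{(z_g-z_g')\,P_g}{f(z)f(z')}. \tag{9}$$

Let $\|\cdot\|$ denote the largest absolute coefficient of a polynomial. On $[-\Lambda,\Lambda]^B$, the function $f$ is bounded above and below. Thus, for any box $U$ in this range with sides bounded below,
$$\ell(\varepsilon_g)\lesssim\|P_g\|^2\lesssim\int_UP_g^2\,dL. \tag{10}$$
The second inequality is equivalence of norms on a finite-dimensional space, uniformly over a compact set of boxes.

*Proof of Theorem 2.* Choose $a'>a$ and $b'$ with $Ka'<b'<b$. Let $U$ be the box on which $L_g\in[b',b]$ and all other coordinates of $B_g$ lie in $[a,a']$. On $U$, let $\psi_g$ set $L_g$ to $b$. Elsewhere let it be the identity.

On $U$, if $c$ contains $g$, adding $B_g$ to $c$ preserves its class and lowers its weight by at least $b'-Ka'>0$. So no class minimum depends on the value of $L_g$ in $[b',b]$. This proves property 2.

On $U$, the law of $L_{B_g}$ dominates a fixed multiple of Lebesgue measure. Restricting (2) to $U$ and using (9), we get $\int_UP_g^2\,dL\lesssim\ell(\psi_g)$. Now (10) gives property 3.

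For the stated family, each $Z_i$ anticommutes with some generator, and that generator contains the fault $X_i$. The same holds with $X$ and $Z$ exchanged. So the generators supply the sets $B_g$.

In a square GKP qubit [14], each displacement is measured modulo $\sqrt\pi$. A remainder $r\in[-\sqrt\pi/2,\sqrt\pi/2]$ gives the weight [15]
$$w(r)=\left|\log\frac{\sum_{j\text{ even}}e^{-(r+j\sqrt\pi)^2/2\rho^2}}{\sum_{j\text{ odd}}e^{-(r+j\sqrt\pi)^2/2\rho^2}}\right|.$$
This function is Lipschitz, is positive at $r=0$, and vanishes at $r=\sqrt\pi/2$. The density of $r$ is bounded below. These bounds are uniform for $\rho$ in a compact subinterval of $(0,\infty)$, so the hypothesis holds with $a=0$. ∎

*Remark on degeneracy:* The blind spot is created by a small harmless set. Some degeneracy is necessary, since for $\mathcal S=\{0\}$ the two decoders coincide.

## 5 Noisy Syndrome Measurement

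In this section the checks are the vertices of a graph. The faults are its edges, each with one or two endpoints. We write $\partial x$ for the set of vertices of odd degree in an edge set $x$. MW decoding is now minimum weight matching.

### 5.1 Matching Graphs with Fluctuating Weights

Give each edge a nominal weight $\bar w_g(\rho)$, taken from a finite list of positive continuous functions.

**Definition 4.** A family of graphs is *locally regular* if there is a constant $R$ such that:

- (G1) all degrees are at most $R$;
- (G2) any two edges at a vertex $v$ lie in a harmless set, within distance $R$ of $v$, that contains no other edge at $v$;
- (G3) every vertex is within distance $R$ of a vertex $u$ of degree at least three with the following property. Among any three edges at $u$, two belong to a harmless 4-cycle whose other two edges avoid $u$ and have the same total nominal weight as these two.

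Property (G3) holds wherever the graph is locally a Cayley graph of $\mathbb Z^D$ with translation-invariant weights and degree at least three, provided short cycles are harmless. Indeed, two of any three steps are not opposite, and they span a parallelogram.

Away from the boundary, the usual circuit-level graphs of the surface code [16] have this form. They also satisfy (G2), because after a vertex is deleted its neighbors remain joined by short paths, to one another and to any adjacent boundary.

**Theorem 3.** Take a locally regular family and fix any $\tau>0$. Let $w_g=\bar w_g(\rho)+\tau u_g$, where the $u_g$ are independent and uniform on $[0,1]$. Then the MW decoder has blind spots, so the conclusions of Theorem 1 hold.

*Proof.* Let $B_g$ consist of all edges within distance $2R+2$ of $g$. Choose a vertex $u$ as in (G3) within distance $R$ of an endpoint of $g$, and call the set of edges at $u$ its *star*.

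Fix a value of $y$ on $B_g$ with odd parity on the star. Let $U$ be the box with these signs on which $u_{g'}\ge2/3$ on the star and $u_{g'}\le1/3$ on the rest of $B_g$. On $U$, let $\psi_g$ raise all the star weights by the same amount, until one of them reaches its upper limit. Elsewhere let it be the identity.

On $U$, a correction with three or more edges at $u$ can be made lighter within its class by adding the 4-cycle of (G3). So every lightest correction of a class has exactly one edge at $u$. The map $\psi_g$ therefore shifts all class minima equally, which proves property 2.

*Property 3 on the star.* Condition on the coordinates of $B_g$ outside the star. With $\zeta_j=e^{-w_j}$ for the star edges $j$,
$$m=\frac{\sum_xA_xm_x\zeta^x}{\sum_xA_x\zeta^x}.$$
Here $x$ runs over the odd subsets of the star, $m_x$ is the mean of $\chi$ given that the error on the star is $x$, and $\sum_xA_x=1$. By (G2) and admissibility, every $A_x$ is bounded below.

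The minimum in (2), taken for Lebesgue measure on the star coordinates of $U$, is a quadratic form in $(m_x)$. If it vanishes, $m$ is invariant under scaling all the $\zeta_j$ together. Letting the scale tend to zero shows that $m$ equals the ratio of the linear parts of its numerator and denominator. Hence
$$\sum_{x,j}A_xA_{\{j\}}\,(m_x-m_{\{j\}})\,\zeta^x\zeta_j=0 .$$
The monomials containing a square give $m_x=m_{\{j\}}$ whenever $j\in x$. Any two star edges lie in a common set of size three, so all the $m_x$ are equal.

By compactness in $(A_x)$ and $\rho$, the form is therefore at least a constant times $(\max m_x-\min m_x)^2$. By (9), this range bounds $|P_j|$ up to a constant. Integrating over the other coordinates of $U$ and using (10), we obtain
$$\|P_j\|^2\lesssim\ell(\psi_g)\qquad\text{for every star edge }j. \tag{11}$$

*Propagation to $g$.* Let $j,j'$ be distinct edges at a vertex $v$ on a shortest path from $u$ to $g$. Write $\partial,\partial'$ for the derivatives in $z_j,z_{j'}$. Equality of the mixed derivatives of $m$ gives
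$$T:=f\,\partial'P_j-2P_j\,\partial'f=f\,\partial P_{j'}-2P_{j'}\,\partial f .$$
Since $\partial'P_{j'}=0$, it follows that
$$f\,\partial'T-T\,\partial'f=-2P_{j'}\Delta,\qquad \Delta=f\,\partial\partial'f-\partial f\,\partial'f. \tag{12}$$

The polynomial $\Delta$ is nonzero for every admissible prior. To see this, set the variables of the other edges at $v$ to zero, and all remaining variables except $z_j,z_{j'}$ to one. The check at $v$ leaves $f=F_0+F_1z_jz_{j'}$. Both $F_0$ and $F_1$ are positive by (G2), and $\Delta=F_0F_1$.

There are finitely many types of blocks, and the admissible priors of each form a compact set. So $\|\Delta\|$ is bounded below. For polynomials of bounded degree in boundedly many variables, $\|P\|\,\|\Delta\|\lesssim\|P\Delta\|$, again by compactness. Thus (12) gives $\|P_{j'}\|\lesssim\|P_j\|$.

Following the path from $u$ to $g$, and using (10) and (11), we obtain property 3. ∎

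### 5.2 Uniform Data and Measurement Noise

Now let every data error and every measurement error have the same fixed probability $\rho$, so that the decoder sees only the syndrome.

Consider one type of error in the unrotated planar code of distance $d$, with $T$ rounds of measurement, the last one perfect. The graph is a $(d-1)\times d\times T$ box of the cubic lattice, with dangling edges on the two faces normal to the first axis [2]. For the toric code, the two spatial directions are periodic. For large $d$ and $T$, all cycles of bounded size are harmless.

**Theorem 4.** There is $d_0$ such that, for the planar and toric codes with $d,T\ge d_0$ and every compact $I\subset(0,1/2)$, the MW decoder of Definition 1 has blind spots. Thus (3) holds, and for $T=d$,
$$0<\rho_c^{\rm MW}<\rho_c^{\rm ML}.$$

There are no continuous weights to vary here. Instead we construct a large family of local syndromes that matching cannot distinguish, and show that it controls all the others.

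Let $\Omega_j$ be the $\ell^1$ ball of radius $j$ in $\mathbb Z^3$. Call a vertex a *node* if its coordinate sum is odd, and a *link* otherwise. Every edge joins a node to a link. The following lemma is proved in the Appendix.

**Lemma 2.** There are a partition of the nodes of $\Omega_{33}$ into sets $V,Z,N$, and a set $H$ of links of $\Omega_{32}$, each assigned a pair of its neighbors in $V$, such that:

- (a) every link of $\Omega_{34}$ has a neighbor in $V$, no link of $H$ has a neighbor in $Z$, and $Z\subset\Omega_{31}$;
- (b) the assigned pairs form a connected graph on $V$;
- (c) the set $F=\Omega_{33}\setminus(H\cup N)$ grows to all of $\Omega_{33}$ under the *forcing rule*: if a vertex and all but one of its neighbors are in the set, add the last neighbor. Only vertices of $\Omega_{32}$ are used to force.

Place $\Omega_{34}$ inside the decoding graph. Call $y$ *prepared* if $\partial y$ contains $H$ and avoids $N$.

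**Lemma 3.** Let $y$ and $y'$ be prepared and differ only on edges inside $\Omega_{33}$. Then their class minima differ by a constant that does not depend on the class.

*Proof.* Put $s=\partial y$ and $s'=\partial y'$. Let $X$ range over sets of edges meeting $Z$ such that $\partial X=s$ on $Z$. Call a link of $\Omega_{32}$ *unserved* if $\partial X$ and $s$ differ there. Let $J(s)$ be the minimum of $|X|$ plus the number of unserved links.

Let $M$ be a correction for $y$, so that $\partial M=s$. Let $M_0$ be its edges that meet a node of $\Omega_{33}$. Let $D$ be the set of links in $\Omega_{34}\setminus\Omega_{33}$ with odd degree in $M_0$. Each edge has only one link endpoint, so
$$|M_0|\ge J(s)+|D|.$$

We replace $M_0$ as follows. Take an optimal $X$ for $s'$. Add one edge to $V$ at each unserved link and at each link of $D$, which is possible by (a). Every link of $H$ is unserved, and we send its edge to one of its two assigned nodes.

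By (b), these choices can give the parity $s'$ at all nodes of $V$ but one: process a spanning tree from its leaves. The new edges avoid $N$, as required.

Call the resulting edge set $M'$. The set $M+M'+y+y'$ lies inside $\Omega_{34}$ and has at most one vertex of odd degree. Hence it has none, and it is a harmless cycle. So $M'$ is a correction for $y'$ that gives the same class, and
$$|M'|\le|M|-J(s)+J(s').$$
Exchanging $y$ and $y'$ proves the lemma. ∎

**Lemma 4.** Let $h(y)=\sum_c\eta(c)\Pr(y\mid c)$ on a block, where $\eta$ is a real function supported on words that satisfy a check $\{g_1,\dots,g_k\}$. Then
$$|h(y+g_k)|\lesssim\max_{x\subseteq\{g_1,\dots,g_{k-1}\}}|h(y+x)|.$$

*Proof.* The noise acts on each coordinate by a $2\times2$ matrix with bounded inverse. Apply this inverse in the coordinates $g_1,\dots,g_{k-1}$, obtaining $\hat h$. The sum defining $\hat h(y)$ involves only words $c$ that agree with $y$ on these coordinates.

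The check then fixes $c_{g_k}$, so $\hat h(y+g_k)=(\rho/(1-\rho))^{\pm1}\hat h(y)$. Applying the noise matrices again gives the claim. ∎

*Proof of Theorem 4.* Let $A$ be the box of vertices within $\ell^\infty$ distance $300$ of an endpoint of $g$, and let $B_g$ consist of all edges that meet $A$. Take $d_0$ so large that $A$ does not wrap around or meet two opposite boundaries.

Call two values of $y$ on $B_g$ equivalent if they give the same law of the output class for every value of the other coordinates. Let $\psi_g$ pick a representative of each equivalence class. Properties 1 and 2 are immediate.

Fix an admissible prior, and put $\sigma=\ell(\psi_g)^{1/2}$. Every $y$ on the block has probability bounded below. So $|m(y)-m(y')|\lesssim\sigma$ for equivalent $y,y'$.

For a base point $y_0$, define
$$h(y)=(m(y)-m(y_0))\Pr(y),$$
which has the form in Lemma 4. For a set $x$ of edges with both ends in $A$, the value $h(y_0+x)$ depends only on $\partial x$, by admissibility. Call a vertex set $W\subseteq A$ *controlled at $y_0$* if $|h(y_0+x)|\lesssim\sigma$ whenever $\partial x\subseteq W$.

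By Lemma 4, applying the forcing rule at a vertex without dangling edges preserves control, at the price of a bounded factor. We use only boundedly many such steps.

*The interior.* Center a copy of $\Omega_{34}$ at a vertex at distance at least $35$ from the faces of $A$. Any $y$ can be changed inside $\Omega_{33}$ into a prepared $y_0$, using a vertex of $F$ to adjust the total parity.

By Lemma 3, $F$ is controlled at $y_0$. By Lemma 2(c), so is $\Omega_{33}$. Hence
$$|m(y+j)-m(y)|\lesssim\sigma\qquad\text{for all }y \tag{13}$$
and for every edge $j$ in this ball. Varying the center, we see that the box obtained by trimming $35$ layers from each side of $A$ is controlled at every $y_0$.

*The boundary.* The forcing rule extends a controlled box of thickness at least two by one layer. The price is one layer on each transverse side. No layer is lost on a side that lies on a boundary of the graph without dangling edges.

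Extend the box to those boundaries of the graph that $A$ meets: first in time, then along the second axis, and last along the first axis. These sweeps take at most $35$, $70$ and $140$ steps. Each of the other sides loses at most $280$ layers in total.

The final box contains the endpoints of $g$ and their neighbors. So (13) holds for $g$, after one more use of Lemma 4 if $g$ is dangling. This gives $\ell(\varepsilon_g)\lesssim\sigma^2$, which is property 3.

Finally, let $T=d$. The MW threshold is positive by [2]. It is at most $1/4$: flips at rate $\rho$ can be simulated from erasures at rate $2\rho$, and for $2\rho>1/2$ the erased edges of one time slice support a logical operator with probability bounded away from zero. Theorem 1 now gives the strict inequality. ∎

### 5.3 Gap between the Logical Error Rates

**Corollary 1.** In the setting of Theorem 4, for each $\rho\in(0,1/2)$ there is $\gamma>0$ such that, for all $d,T\ge d_0$,
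$$\rho_{\rm L}^{\rm ML}(\rho)\le4\big(2\rho_{\rm L}^{\rm MW}(\rho)\big)^{1+\gamma}.$$

*Proof.* Choose $\rho'>\rho$ for which (3) holds. Add independent flips to $e$ to obtain an error $e'$ of rate $\rho'$. Each pair $(e_g,e'_g)$ has full support. By the hypercontractive inequality of Ahlswede and Gács [17], there is $\gamma>0$, independent of the number of faults, such that for all sets $A,A'$,
$$\Pr(e\in A,\,e'\in A')\le\Pr(e\in A)^{1/2}\Pr(e'\in A')^{(1+\gamma)/2}.$$

Let $A'$ be the set of errors on which a fixed ML syndrome decoder for rate $\rho'$ fails. Let $A$ be the set of $e$ with $\Pr(e'\in A'\mid e)\ge1/2$. The inequality gives $\Pr(e\in A)\le4\Pr(e'\in A')^{1+\gamma}$.

At rate $\rho$, a decoder can add the extra flips itself, decode, subtract them, and take the majority answer over their distribution. This decoder is correct outside $A$. Now apply (3). ∎

Thus, whenever the MW error rate decays exponentially in $d$, optimal decoding has a strictly larger exponent.

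## 6 Conclusions

In the three settings studied here, ignoring degeneracy costs a positive part of the threshold. In each of them, small harmless sets make the class minima insensitive to some local information, and that information is worth a fixed amount of noise to an optimal decoder. In the uniform phenomenological model, no estimate of the MW error rate, however exact, gives the ML error exponent.

The gaps obtained are not numerically useful. Theorems 2 and 3 need independently varying weights, and the gap in Theorem 3 depends on $\tau$. Theorem 4 does not cover tie rules that use more than the class minima. We leave open the case of exactly uniform circuit-level noise, and that of general LDPC codes under depolarizing noise without analog information.

## Appendix: Proof of Lemma 2

For a vertex $(v_1,v_2,v_3)$, call $v_3$ its *height* and $|v_1|+|v_2|$ its *radius*. A *ring* is the set of vertices with a given height and radius.

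In each quadrant, list a ring of radius $k$ as $a_0,\dots,a_k$, where $a_i$ has $|v_1|=i$. List the ring of radius $k-1$ at the same height as $b_0,\dots,b_{k-1}$ in the same way. Then $a_i$ is adjacent to $b_{i-1}$ and $b_i$, when these exist. The vertices on the axes are shared by two quadrants. The others form four *open sides*.

*The nodes.* Let $V$ contain all nodes of $\Omega_{33}$ at odd height. At height $0$, let it also contain the nodes of radius $17,19,\dots,33$, except $a_1,a_3,\dots,a_{15}$ in each quadrant of each ring. Let $Z$ be the nodes at height $4$ with radius at most $19$. Let $N$ be the remaining nodes.

*The links.* The set $H$ consists of the following links of $\Omega_{32}$. Rules 3 to 5 are applied in each quadrant, for each $r=16,18,\dots,32$.

1. Every link at even height is assigned its two vertical neighbors. The exceptions are the links at height $4$ with radius at most $20$, and those at height $0$ with radius at least $16$.
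2. Every link $u$ at height $\pm7$ is assigned $u-(1,0,0)$ and $u+(0,1,0)$. Every link $u$ at height $\pm9$ is assigned $u-(1,0,0)$ and $u-(0,1,0)$.
3. Consider the node ring of radius $r$ at height $1$ or $-1$. Put $q=4$ at height $1$ and $q=10$ at height $-1$. The node $a_i$ takes the link $b_i$ if $i<q-2$ or $i=q+1$. It takes $b_{i-1}$ if $i=q-1$ or $i>q+2$. Each such link is assigned $a_i$ and a neighbor of radius $r-2$ at the same height. The links $b_{q-1}$ and $b_q$ remain unused.
4. The links at height $0$ and radius $r$ with $|v_1|\in\{2,4,\dots,12\}$ are assigned their two vertical neighbors.
5. Consider the nodes of $V$ at height $0$ and radius $r+1$. The node $a_0$ takes $b_0$, and every other $a_i$ takes $b_{i-1}$. Each such link is assigned $a_i$ and the node directly above the link.

No link is used twice. Rule 5 avoids $b_2,b_4,\dots,b_{14}$, and the link $b_{14}$ at height $0$ remains unused.

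*Proof of (a).* A link at odd height has a neighbor of smaller radius, which lies in $V$. A link at nonzero even height has a vertical neighbor closer to height $0$, which lies in $V$. A link at height $0$ and radius at most $32$ has both vertical neighbors in $V$.

The links at height $0$ and radius $34$ are covered by the ring of radius $33$. That ring omits no two consecutive nodes and no node on an axis.

The neighbors of $Z$ lie at height $3$ or $5$, or at height $4$ with radius at most $20$. None of them is in $H$. Also $Z\subset\Omega_{23}$.

*Proof of (b).* The nodes at odd height form vertical columns of even radius. Rule 1 connects each column, apart from cuts at height $0$ for radius at least $16$ and at height $4$ for radius at most $20$.

The columns of radius at most $22$ form a grid under diagonal steps. Rule 2 therefore connects all their parts at negative height. It also connects all their parts at height at least $5$. In particular, all nodes at height $\pm1$ with radius at most $14$ are connected.

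For $r\ge16$, rule 3 joins each node at height $\pm1$ to a node of radius $r-2$, except for $a_{q-2},a_q,a_{q+2}$. Rule 4 joins each exception to its mirror image, which is not an exception. By induction on $r$, all nodes at height $\pm1$ are connected.

The columns of radius $22$ are not cut at height $4$, so they attach the parts above that cut. Rule 5 attaches the nodes at height $0$.

*Proof of (c).* The set $F$ contains all vertices at heights $3$ and $4$ with radius at most $19$. Forcing vertically gives the vertices of radius at most $19-k$ at heights $3-k$ and $4+k$. These include $\Omega_{16}$.

Suppose that $\Omega_{j-1}$ has been obtained, where $17\le j\le33$. Let $C_t$ be the ring at height $t$ in $\Omega_j\setminus\Omega_{j-1}$. Forcing from the outer layer of $\Omega_{j-1}$ gives two implications, which we state for the upper half.

- *Upward.* For $t\ge1$, the ring $C_t$ gives $C_{t+1}$. Two consecutive vertices on an open side of $C_t$ give one vertex on the corresponding open side of $C_{t+1}$.
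- *Along a ring.* For $t\ge0$, suppose that $C_{t+1}$ is known, and also $C_{-1}$ if $t=0$. If each open side of $C_t$ has one known vertex, then $C_t$ is known. Indeed, each $b_i$ off the axes passes between $a_i$ and $a_{i+1}$. The $b_i$ on the axes then force the four remaining vertices.

If $j$ is odd, then $C_1$ and $C_{-1}$ lie in $V\subset F$, and they give all rings at nonzero height. The ring $C_0$ follows from its nodes $a_2$.

If $j$ is even, then $C_3$ and $C_{-3}$ lie in $F$, and they give all rings with $|t|\ge3$. The two consecutive links left unused by rule 3 give a vertex on each open side of $C_{\pm2}$. Forcing along rings then gives $C_{\pm2}$, and next $C_{\pm1}$. The ring $C_0$ follows from its unused links $b_{14}$.

Induction on $j$ gives $\Omega_{33}$. ∎

## References

[1] D. Forlivesi, L. Valentini and M. Chiani, "Performance analysis of quantum CSS error-correcting codes via MacWilliams identities," arXiv:2305.01301.

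[2] E. Dennis, A. Kitaev, A. Landahl and J. Preskill, "Topological quantum memory," J. Math. Phys. 43, 4452 (2002).

[3] D. Poulin, "Optimal and efficient decoding of concatenated quantum block codes," Phys. Rev. A 74, 052333 (2006).

[4] C. Wang, J. Harrington and J. Preskill, "Confinement-Higgs transition in a disordered gauge theory and the accuracy threshold for quantum memory," Ann. Phys. 303, 31 (2003).

[5] T. Ohno, G. Arakawa, I. Ichinose and T. Matsui, "Phase structure of the random-plaquette $Z_2$ gauge model: accuracy threshold for a toric quantum memory," Nucl. Phys. B 697, 462 (2004).

[6] H. Nishimori, J. Phys. Soc. Jpn. 55, 3305 (1986); H. Kitatani, J. Phys. Soc. Jpn. 61, 4049 (1992).

[7] Y. Zhao and F. Yan, "Degeneracy onset and the low-noise failure rate gap in stabilizer codes," arXiv:2608.18420.

[8] Y. R. Pei, "Vertical and reentrant ferromagnetic boundaries below the Nishimori point," arXiv:2609.37479.

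[9] H. Nishimori, "Reentrance and temperature chaos in the $p$-spin Ising spin glass," arXiv:2608.23904.

[10] M. Aizenman and G. Grimmett, "Strict monotonicity for critical points in percolation and ferromagnetic models," J. Stat. Phys. 63, 817 (1991).

[11] Y. Polyanskiy and Y. Wu, "Application of information-percolation method to reconstruction problems on graphs," arXiv:1806.04195.

[12] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," IEEE Trans. Inf. Theory 67 (2021).

[13] D. Burgarth and V. Giovannetti, "Full control by locally induced relaxation," Phys. Rev. Lett. 99, 100501 (2007); AIM Minimum Rank–Special Graphs Work Group, "Zero forcing sets and the minimum rank of graphs," Linear Algebra Appl. 428, 1628 (2008).

[14] D. Gottesman, A. Kitaev and J. Preskill, "Encoding a qubit in an oscillator," Phys. Rev. A 64, 012310 (2001).

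[15] C. Vuillot, H. Asasi, Y. Wang, L. P. Pryadko and B. M. Terhal, "Quantum error correction with the toric Gottesman-Kitaev-Preskill code," Phys. Rev. A 99, 032344 (2019).

[16] D. S. Wang, A. G. Fowler and L. C. L. Hollenberg, "Surface code quantum computing with error rates over 1%," Phys. Rev. A 83, 020302 (2011).

[17] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," Ann. Probab. 4, 925 (1976).
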